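\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Op}{\textsc{Op}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Remove}{\textsc{Remove}}
\newcommand{\Swap}{\textsc{Swap}}

\title{One Approval Can Replace $\Omega(k)$ Committee Members\\
Under Every Resolute or Randomized EJR Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under several proportional multiwinner rules, changing one approval can replace the whole committee. We show that, up to a constant factor, no resolute or randomized rule that satisfies extended justified representation (EJR) avoids this. For every such rule, every sufficiently large committee size $k$, and every number $n\ge k^2$ of voters, there is an election with $2^{O(n/k)}$ candidates in which adding one approval replaces $\Omega(k)$ committee members in expectation. The same holds for removing or swapping an approval, and the bound holds however the two random outcomes are correlated. For the weaker axiom of justified representation, again with exponentially many candidates, we show that one approval can replace $\Omega(\sqrt{k})$ members under every resolute rule, and that one vote can replace $\Omega(k)$ members in expectation under every randomized rule.
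\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, each voter names the candidates that she finds acceptable, and a rule selects $k$ candidates. We often want this committee to be proportional, so that large groups with common interests are represented according to their size. We also want it to be robust, so that one wrongly recorded approval does not overturn it. Bredereck et al.~\cite{bredereck} measured the latter property by the \emph{robustness level} of a rule, which is the largest number of members that one elementary change can replace. Faliszewski, Gawron, and Kusek~\cite{fgk} carried this notion over to approval elections, where such a change adds, removes, or swaps one approval. We ask whether a proportional rule can have a small robustness level.

\subsection{Robustness and Proportionality}

Faliszewski et al.~\cite{fgk} showed that Approval Voting has robustness level $1$, whereas Proportional Approval Voting (PAV), the Chamberlin--Courant rule, their greedy variants, and Phragm\'en's rule have level $k$. They observed that rules aimed at proportionality or diversity tend to be of the second kind.

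Their examples do not show that proportionality is the cause. In each of them, two disjoint committees are equally good and one approval breaks the tie. A rule that only has to satisfy a proportionality axiom could ignore that approval. Such axioms typically admit very many committees, so one may hope to choose among them in a stable way, perhaps with the help of randomization. For extended justified representation, we prove that this is impossible.

\subsection{Multiwinner Voting Rules}

We consider all rules that satisfy justified representation (JR) or extended justified representation (EJR)~\cite{jr}. A rule may be \emph{resolute}, returning one committee, or \emph{randomized}, returning a distribution over committees. We assume no other axiom and no bound on running time. Thus our main theorem covers PAV, the Method of Equal Shares~\cite{mes}, the Greedy Justified Candidate Rule~\cite{ejrplus}, the softmax rules of Kehne et al.~\cite{kss}, and the core-selecting rule of Becker et al.~\cite{core}, with any deterministic or random way of breaking ties and filling vacant seats.

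We do require that the outcome depend only on the election and on the rule's own randomness. For rules that return many tied committees, the definition in~\cite{bredereck,fgk} lets one choose the new committee with knowledge of the old one. Our lower bounds do not apply to that kind of tie-breaking.

\subsection{Our Results}

Table~\ref{tab} gives an overview. Our main result, Theorem~\ref{thm:ejr}, says that every resolute or randomized EJR rule has robustness level $\Omega(k)$ for each of the three operations. This is optimal up to the constant. The bound holds for every number $n\ge k^2$ of voters, and it becomes $\Omega(n/(k\log k))$ for electorates of size between $Ck\log k$ and $k^2$, where $C$ is a constant. It also holds if the quota in EJR is raised by a small constant fraction and the rule may violate the axiom with a small constant probability.

For JR, the same construction gives a linear bound for randomized rules when one voter changes her whole vote (Theorem~\ref{thm:vote}). A separate fixed-point argument shows that every resolute JR rule has robustness level $\Omega(\sqrt{k})$ for single approvals (Theorem~\ref{thm:sqrt}). All our elections have exponentially many candidates. The results are asymptotic, and our constants, which we have not optimized, are very small.

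\begin{table}[t]
\centering
\caption{The smallest worst-case (expected) number of replaced members that a rule satisfying the axiom can have, when the numbers of voters and candidates are unrestricted. The entries for one approval hold for adding, removing, and swapping. The upper bound $k$ is trivial.}
\label{tab}
\begin{tabular}{c|cc|c}
\toprule
 & \multicolumn{2}{c|}{One approval changes} & One vote changes\\
axiom & resolute & randomized & randomized\\
\midrule
EJR & $\Theta(k)$ & $\Theta(k)$ & $\Theta(k)$\\
JR & $\Omega(\sqrt{k})$ & open & $\Theta(k)$\\
\bottomrule
\end{tabular}
\end{table}

Let us sketch the main proof. Half of the voters belong to parties, and a voter can join or leave a party by changing a constant number of approvals. EJR gives the parties almost half of the seats. It also forces the remaining members, which we call \emph{tiles}, to nearly partition the other voters. A small constant fraction of the supporters of a tile form its \emph{key}, and the key determines a pseudorandom zone that contains all its other supporters.

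When a voter from the key of an elected tile joins a party, the rule must usually abandon this key. The other supporters of the tile are then either left unrepresented or taken over by new tiles. In the first case, the unrepresented voters become unusually dense in the zone, which can hold for only few zones at a time. In the second case, $\Omega(k)$ new tiles are usually needed, because zones overlap very little. Thus a committee can be prepared for some changes, but not for most of them.

\subsection{Related Work}

The closest works are those of Faliszewski et al.~\cite{fgk} and Bredereck et al.~\cite{bredereck}. Their lower bounds concern specific rules and families of rules. Bredereck et al.\ also showed that a rule that maximizes an efficiently computable score and has constant robustness level admits a polynomial-time algorithm. This does not restrict EJR rules in general, since many of them run in polynomial time.

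Kehne, Schmidt-Kraepelin, and Sornat~\cite{kss} designed randomized rules that always satisfy EJR and whose output distribution moves by $O(k^3\log k\log(mn)/n)$ in total variation when one vote changes, where $m$ is the number of candidates. Hence, in large electorates, a result such as ours needs many candidates. They also showed that, under every JR rule, one vote can change some candidate's selection probability by $\Omega(k/n)$. Theorem~\ref{thm:ejr} shows that the dependence on $m$ in their upper bound is unavoidable even for a single approval. This conflicts with a refined analysis in their paper, which we discuss in Remark~\ref{rem:kss}.

Procedures that remember the previous committee behave differently. Local search for PAV restores EJR by exchanges that each raise the score by $\Omega(n/k^2)$~\cite{lspav}, while one approval changes the score by at most $1$. So it makes $O(k^2/n)$ exchanges per operation on average over a long sequence; see~\cite{ke,kss}. For $n\ge k^2$ this is a constant, in contrast to our bound of $\Omega(k)$ for voting rules. Dong and Peters~\cite{dp} studied procedures with memory under changing candidate sets. Dong et al.~\cite{reconf} constructed JR and EJR committees that are far from all other such committees in the same election. Like us, they use exponentially many candidates whose support is exactly one quota. Their result does not bound robustness levels, because a rule need not select an isolated committee.

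Outside of voting, related questions are studied as sensitivity of algorithms~\cite{vy,fhy} and as memoryless task assignment~\cite{bkptw}. We borrow three general ideas. Random set systems are good samplers~\cite{zuckerman}. An output that is correlated with many random input bits must react to individual bits, as in fingerprinting arguments in differential privacy~\cite{buv}. Finally, fixed-point theorems yield inputs on which an algorithm is undecided, as in the work of Chase et al.~\cite{cmy} on replicability.

\section{Preliminaries}

We use $[t]$ for $\{1,\dots,t\}$. All constants hidden in asymptotic notation are absolute.

\subsection{Elections and Rules}

An election $E$ has $m$ candidates and $n$ voters, and each voter $v$ approves a set $A(v)$ of candidates. A committee is a set of exactly $k$ candidates. A \emph{randomized rule} $\R$ maps $E$ and $k\le m$ to a distribution $\R(E,k)$ over committees. It is \emph{resolute} if this distribution is always concentrated on one committee.

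\begin{definition}
Let $\alpha\ge1$. A committee $W$ satisfies \emph{$\alpha$-EJR} if, for each $\ell\in[k]$, every group of at least $\alpha\ell n/k$ voters with at least $\ell$ commonly approved candidates contains a voter $v$ with $|A(v)\cap W|\ge\ell$. It satisfies \emph{$\alpha$-JR} if this holds for $\ell=1$. For $\alpha=1$ we obtain EJR and JR.
\end{definition}

A rule satisfies an axiom \emph{with probability $p$} if, for every $E$ and $k$, its committee satisfies the axiom with probability at least $p$. When we do not mention $p$, we mean $p=1$.

\subsection{Robustness Notions}

As in~\cite{fgk}, an \Add{} operation adds one approval to one vote, a \Remove{} operation deletes one, and a \Swap{} operation moves one approval within a vote to a candidate that the voter did not approve.

\begin{definition}
For a randomized rule $\R$, a committee size $k$, and elections $E,E'$ with the same candidates, let
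\[
 d_\R(E,E')=\min \Ex\,|W\setminus W'|,
\]
where the minimum is over all joint distributions (couplings) of $W\sim\R(E,k)$ and $W'\sim\R(E',k)$. The \emph{\Op-robustness level} of $\R$ for size $k$ is the supremum of $d_\R(E,E')$ over all pairs in which $E'$ arises from $E$ by one operation of type \Op.
\end{definition}

For resolute rules, this is the notion from~\cite{fgk}. Taking the minimum makes lower bounds stronger. In particular, they apply when both elections are evaluated with the same random seed. The function $d_\R$ is symmetric, so the levels for \Add{} and \Remove{} coincide. It also satisfies the triangle inequality, since two couplings can be joined along their common marginal.

\subsection{Probabilistic Tools}

We use the following standard facts~\cite{blm}. If $S$ is a sum of independent indicators and $\Ex S\le\mu$, then
\begin{align}
 \Pr[S\ge2\mu]&\le e^{-\mu/3},\label{eq:c1}\\
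 \Pr[|S-\Ex S|>x]&\le2\exp\bigl(-x^2/(2\mu+2x/3)\bigr)\quad\text{for }x>0,\label{eq:c2}\\
 \Pr[S\ge x]&\le(e\mu/x)^x\quad\text{for }x\ge\mu.\label{eq:c3}
\end{align}
For $1\le x\le a$, a set of size $a$ has at most $(ea/x)^x$ subsets of size at most $x$. Pinsker's inequality states that $\|\mu-\nu\|_1\le\sqrt{2\,\mathrm{KL}(\mu\|\nu)}$ for distributions $\mu,\nu$. By the Efron--Stein inequality, a function of $a$ independent variables that changes by at most $\lambda$ when one variable changes has variance at most $a\lambda^2/4$.

\section{Fragile Tilings}\label{sec:tiles}

This section contains the combinatorial part of the main proof. We fix $\tau=10^{-7}$, $\delta=\tau^2$, and a sufficiently large constant $h_0$. Throughout the section, $h$, $q$, and $L$ are integers with
\begin{equation}\label{eq:par}
 h\ge h_0,\qquad q\ge h_0\ln h,\qquad 1\le L\le\frac{\delta^2h}{1000},\qquad L\ln\frac{2eh}{L}\le\frac{q}{20}.
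\end{equation}
Later, $q$ will be the quota, $h$ will be roughly the number of seats available for tiles, and $L$ will be the number of replaced members. We put
\[
 N=hq,\qquad t=\lceil\tau q\rceil,\qquad b=\lceil3t/\delta\rceil,\qquad \rho=\frac{2}{\delta h}.
\]

\subsection{The Tiles: A Random Construction}

We call the elements of $[N]$ \emph{positions} and the elements of $[N]\times\{0,1\}$ \emph{literals}. Given $z\in\{0,1\}^N$, the literal $(i,z_i)$ is \emph{true} and the literal $(i,1-z_i)$ is \emph{false}. We write $z^i$ for $z$ with its $i$-th bit flipped. A \emph{pattern} is a set of literals with distinct positions, and its \emph{domain} is the set of these positions.

Partition $[N]$ into blocks with sizes between $b$ and $2b$. A \emph{key} is a pattern of size $t$ whose domain lies in one block. The number $M$ of keys is at most $N\binom{2b}{t}2^t\le N(44/\delta)^t$. As $t\le2\tau q$ and $h_0$ is large, we have
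\begin{equation}\label{eq:M}
 M+1\le e^{q/10^4}.
\end{equation}

We will assign to each key $K$ a \emph{zone} $Z_K\subseteq[N]$. Given the zones, we say that:
\begin{enumerate}
\item $K$ is \emph{biased} for a set $X\subseteq[N]$ if $\bigl||Z_K\cap X|-\rho|X|\bigr|>q/10$;
\item $K$ is \emph{shadowed} by a set $\K$ of keys if $K\notin\K$ and there is a set of at most $L$ keys from $\K$ whose zones and domains together contain more than $q/10$ positions of $Z_K$.
\end{enumerate}

\begin{lemma}\label{lem:zones}
The zones can be chosen so that:
\begin{enumerate}
\item[(Z1)] every zone has at most $4q/\delta$ positions;
\item[(Z2)] for every $X\subseteq[N]$ with $|X|\le\delta N$, fewer than $h/100$ keys are biased for $X$;
\item[(Z3)] every set of at most $2h$ keys shadows fewer than $h/100$ keys.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each position into each zone independently with probability $\rho$, and let $a=\lceil h/100\rceil$. A zone has expected size $2q/\delta$. By~\eqref{eq:c1}, property (Z1) fails with probability at most $Me^{-2q/(3\delta)}$.

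For (Z2), fix $X$ with $|X|\le\delta N$. The mean of $|Z_K\cap X|$ is $\rho|X|\le2q$. By~\eqref{eq:c2}, each key is biased with probability at most $2e^{-q/407}\le e^{-q/500}$, independently of the other keys. By~\eqref{eq:M}, the probability that some $a$ keys are all biased is at most
\[
 (Me^{-q/500})^a\le e^{-aq/1000}\le e^{-N/10^5}.
\]
There are at most $(e/\delta)^{\delta N}\le e^{N/10^6}$ choices of $X$.

For (Z3), fix a set $\K$ of at most $2h$ keys, and condition on any choice of their zones that respects the bound in (Z1). The zones and domains of at most $L$ given keys from $\K$ contain at most $5Lq/\delta$ positions. For $K\notin\K$, the expected number of these positions in $Z_K$ is at most $10Lq/(\delta^2h)\le q/100$. By~\eqref{eq:c3}, this number exceeds $q/10$ with probability at most $(e/10)^{q/10}\le e^{-q/10}$. There are at most $(2eh/L)^L\le e^{q/20}$ ways to choose the keys from $\K$. So each $K\notin\K$ is shadowed with probability at most $e^{-q/20}$, and these events are conditionally independent. The probability that some $a$ keys are all shadowed is therefore at most
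\[
 (Me^{-q/20})^a\le e^{-aq/25}\le e^{-N/2500}.
\]
There are at most $(M+1)^{2h}\le e^{N/5000}$ choices of $\K$. Thus the probability that (Z1) holds and (Z3) fails is at most $e^{-N/5000}$.

The three failure probabilities sum to less than $1$.
\end{proof}

Fix such zones. A \emph{tile} consists of a key $K$ and a \emph{body}, which is a pattern of size $q-t$ with domain in $Z_K\setminus\dom(K)$. Thus a tile contains $q$ literals with distinct positions. We regard tiles with different keys as different. By (Z1), there are at most $M3^{4q/\delta}=2^{O(q)}$ tiles. The next lemma says that a true tile fits into every moderately large set.

\begin{lemma}\label{lem:dense}
For every $z\in\{0,1\}^N$ and every $X\subseteq[N]$ with $|X|\ge2\delta N/3$, some tile consists of true literals with positions in $X$.
\end{lemma}

\begin{proof}
By passing to a subset, we may assume that also $|X|\le\delta N$. Some block contains at least $(2\delta/3)b\ge2t$ positions of $X$. Hence at least $\binom{2t}{t}\ge2^t\ge h$ keys consist of true literals with positions in $X$. By (Z2), one of them, say $K$, is not biased for $X$. Then $|Z_K\cap X|\ge4q/3-q/10\ge q$. As the body, take the true literals at $q-t$ positions of $(Z_K\cap X)\setminus\dom(K)$.
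\end{proof}

\subsection{Near-Partitions: One Bit Changes Many Tiles}

For a set $T$ of tiles, let $X(z,T)$ be the set of positions whose true literal belongs to no tile of $T$.

\begin{definition}
A set $T$ of tiles is a \emph{near-partition} for $z$ if $|T|\le(1+\delta)h$ and $|X(z,T)|\le\delta N$. Two sets $T,T'$ of tiles are \emph{close} if $|T\setminus T'|\le L$ and $|T'\setminus T|\le L$.
\end{definition}

\begin{proposition}\label{prop:main}
For each $z\in\{0,1\}^N$, let $T_z$ be a random set of tiles that is a near-partition for $z$ with probability at least $1-\delta$. Then there are $z$ and $i$ such that, under every coupling, $T_z$ and $T_{z^i}$ fail to be close with probability at least $\tau/2$.
\end{proposition}

We need some terminology for the proof. Let $T$ be a near-partition for $z$. An \emph{occurrence} is a pair consisting of a tile of $T$ and one of its literals. It is \emph{private} if the literal is true and belongs to no other tile of $T$. A tile of $T$ is \emph{good} if at most $q/10$ of its occurrences are not private. We define two sets of positions:
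\begin{description}
\item[Fragile positions.] The set $P(z,T)$ consists of the positions of those private occurrences that lie in the key $K$ of a good tile, where $K$ is not biased for $X(z,T)$.
\item[Receptive positions.] The set $Q(z,T)$ consists of the positions whose false literal belongs to a tile of $T$, together with the domains of all keys that are biased for $X(z,T)$ or shadowed by the set of keys used in $T$.
\end{description}
If $T$ is not a near-partition for $z$, we put $P(z,T)=\emptyset$ and $Q(z,T)=[N]$. We show that fragile positions greatly outnumber receptive ones, although flipping a fragile position with few replacements always makes it receptive.

\begin{lemma}\label{lem:count}
If $T$ is a near-partition for $z$, then $|P(z,T)|\ge0.9\,th$ and $|Q(z,T)|\le0.1\,th$.
\end{lemma}

\begin{proof}
Let $f$ be the number of occurrences of false literals, and let $\mu_i$ be the number of occurrences of the true literal at position $i$. There are at most $(1+\delta)N$ occurrences, and $\mu_i\ge1$ for at least $(1-\delta)N$ positions. Hence $|T|\ge(1-\delta)h$ and
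\begin{equation}\label{eq:waste}
 f+\sum_{i:\,\mu_i\ge1}(\mu_i-1)\le2\delta N\le2\tau th.
\end{equation}
Since $\mu\le2(\mu-1)$ for $\mu\ge2$, at most $4\delta N\le4\tau th$ occurrences are not private. In particular, at most $40\delta h$ tiles are not good.

At least $(1-\delta)th$ occurrences lie in keys. Discard those that are not private and those in tiles that are not good. The remaining ones have distinct positions, and by (Z2) at most $th/100$ of these positions lie in domains of biased keys. Thus
\[
 |P(z,T)|\ge(1-\delta-4\tau-40\delta-0.01)\,th\ge0.9\,th.
\]
By~\eqref{eq:waste}, (Z2), and (Z3), we also have $|Q(z,T)|\le f+2th/100\le0.1\,th$.
\end{proof}

\begin{lemma}\label{lem:flip}
If $i\in P(z,T)$ and $T'$ is close to $T$, then $i\in Q(z^i,T')$.
\end{lemma}

\begin{proof}
We may assume that $T'$ is a near-partition for $z^i$. Write $X=X(z,T)$ and $X'=X(z^i,T')$. Let $c\in T$ be the good tile whose key $K$ contains $(i,z_i)$. This literal is false under $z^i$, so we are done if a tile of $T'$ has key $K$. We are also done if $K$ is shadowed by the keys used in $T'$. Suppose that neither is the case; in particular, $c\notin T'$. We show that $K$ is biased for $X'$.

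Let $Y$ be the set of positions that appear in the tiles of $T'\setminus T$. There are at most $L$ such tiles, and each lies within the zone and the domain of its key. As $K$ is not shadowed, $|Z_K\cap Y|\le q/10$.

Let $S$ be the set of positions of the private occurrences in the body of $c$. Then $S\subseteq Z_K\setminus X$ and $|S|\ge q-t-q/10\ge0.8q$. Consider a position $j\in(X\cup S)\setminus Y$. We have $j\ne i$, so the true literal at $j$ is the same under $z$ and $z^i$. It belongs to no tile of $T\setminus\{c\}$ and to no tile of $T'\setminus T$. Hence $j\in X'$. Since $K$ is not biased for $X$, we get
\[
 |Z_K\cap X'|\ge|Z_K\cap X|+|S|-|Z_K\cap Y|\ge\rho|X|+0.6q.
\]
On the other hand, every position of $X'\setminus X$ appears in a tile of $T\setminus T'$ (position $i$ appears in $c$). Therefore $\rho|X'|\le\rho|X|+\rho Lq\le\rho|X|+0.1q$. It follows that $|Z_K\cap X'|\ge\rho|X'|+0.5q$. So $K$ is biased for $X'$, and $i\in\dom(K)\subseteq Q(z^i,T')$.
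\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:flip}, under every coupling,
\[
 \Pr[T_z\text{ and }T_{z^i}\text{ are not close}]\ge\Pr[i\in P(z,T_z)]-\Pr[i\in Q(z^i,T_{z^i})].
\]
The right-hand side does not depend on the coupling. If the pair $(z,i)$ is uniformly random, then so is $(z^i,i)$. By Lemma~\ref{lem:count}, the average of the right-hand side is therefore at least
\[
 (1-\delta)\frac{0.9\,th}{N}-\frac{0.1\,th}{N}-\delta\ge0.79\,\frac tq-\delta\ge\frac\tau2.
\]
Some pair $(z,i)$ attains at least the average.
\end{proof}

\section{Robustness Levels of Proportional Rules}

We now turn tilings into elections. In the first two subsections we use
\[
 \varepsilon=\delta/10,\qquad q=\Bigl\lceil\frac{(1+\varepsilon)n}{k}\Bigr\rceil,\qquad
 \Lambda(n,k)=\begin{cases}k&\text{if }n\ge k^2,\\ n/(k\ln k)&\text{if }n<k^2.\end{cases}
\]
We assume that $k$ is sufficiently large and that $n\ge Ck\ln k$ for a sufficiently large constant $C$. Each construction chooses $h$ with $k/3\le h\le k$. We then set
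\[
 L=\Bigl\lfloor\frac{\delta^2h}{1000}\Bigr\rfloor\ \text{ if }n\ge k^2,\qquad
 L=\Bigl\lfloor\frac{\delta^2q}{10^4\ln k}\Bigr\rfloor\ \text{ if }n<k^2.
\]
Conditions~\eqref{eq:par} hold in the first case because $q\ge h$. They hold in the second case because $q\le2k\le6h$ and $\ln(2eh/L)\le2\ln k$. In both cases $L=\Omega(\Lambda(n,k))$.

\subsection{EJR: A Linear Bound for One Approval}

\begin{theorem}\label{thm:ejr}
There are constants $c,\varepsilon,C>0$ such that the following holds for all sufficiently large $k$ and all $n\ge Ck\ln k$. Let $\R$ be a randomized rule that satisfies $(1+\varepsilon)$-EJR with probability $1-\varepsilon$, and let $\Op\in\{\Add,\Remove,\Swap\}$. Then there is an election $E$ with $n$ voters and $2^{O(n/k)}$ candidates, and an election $E'$ obtained from it by one \Op{} operation, such that
\[
 d_\R(E,E')\ge c\,\Lambda(n,k).
\]
In particular, every resolute or randomized EJR rule has \Op-robustness level $\Theta(k)$.
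\end{theorem}

\begin{proof}
Let $s=(8/\delta)^2$, which is a constant integer. Let $h$ be the largest multiple of $s$ with $2hq\le n$. Then $2h\le k$ and
\[
 k<\frac{(1+\varepsilon)n}{q-1}<\frac{2(1+\varepsilon)(h+s)q}{q-1}\le(2+\delta/2)h,
\]
where the last step uses that $k$ and $q$, and hence $h$, are large. We take the tiles from Section~\ref{sec:tiles} and divide the $N=hq$ positions into $h/s$ \emph{districts} of $sq$ positions each.

For each $z\in\{0,1\}^N$ we form an election $E_z$. Its voters are the $2N$ literals, together with $n-2N$ voters who approve nobody. There are three kinds of candidates:
\begin{enumerate}
\item Each tile is a candidate. It is approved by its $q$ literals, whether they are true or false.
\item Each district has $s$ \emph{party candidates}. They are approved by the $sq$ false literals of the district.
\item Each literal has $s$ \emph{personal candidates}. She approves them exactly if she is true, and nobody else approves them.
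\end{enumerate}
The candidate set has size $2^{O(q)}=2^{O(n/k)}$ and does not depend on $z$. Neither do the approvals for the tiles. Hence $E_{z^i}$ arises from $E_z$ by $2s$ swaps: one voter moves $s$ approvals from personal candidates to party candidates, and another does the opposite.

Let $W$ satisfy $(1+\varepsilon)$-EJR in $E_z$, and let $T$ be the set of tiles in $W$. We claim that $T$ is a near-partition for $z$.

\medskip\noindent\emph{Few positions are uncovered.}\quad
Suppose that $|X(z,T)|>\delta N$. At most $k\le\delta N/3$ voters approve a personal candidate in $W$, and true literals approve no party candidates. So at least $2\delta N/3$ true literals approve no member of $W$. By Lemma~\ref{lem:dense}, some $q$ of them approve a common tile. As $q\ge(1+\varepsilon)n/k$, this contradicts the axiom for $\ell=1$.

\medskip\noindent\emph{Few tiles are elected.}\quad
Suppose that $W$ omits $d_j$ of the $s$ party candidates of district $j$. For $\ell\in[s]$, any $\ell q$ false literals of this district have $\ell$ candidates in common, so one of them approves at least $\ell$ members of $W$. Consequently, at least $(s-\ell)q$ false literals of the district approve at least $\ell$ members of $W$.

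Each of these voters approves exactly $s-d_j$ members that are not tiles. Taking $\ell=s-d_j+u$ for $u\in[d_j]$, we see that at least $(d_j-u)q$ of them approve at least $u$ tiles of $T$. Summing over $u$, the false literals of district $j$ give at least $qd_j(d_j-1)/2$ approvals to $T$. The tiles of $T$ have at most $kq\le3hq$ approvals in total. Thus $\sum_jd_j(d_j-1)\le6h$, and the Cauchy--Schwarz inequality gives
\[
 \sum_jd_j\le\frac hs+\sum_j\max(d_j-1,0)\le\frac hs+\sqrt{\frac hs\cdot6h}\le\frac{4h}{\sqrt s}=\frac{\delta h}{2}.
\]
There are $h$ party candidates, so $|T|\le k-(h-\delta h/2)\le(1+\delta)h$. This proves the claim.

\medskip\noindent\emph{Finding the operation.}\quad
Let $T_z$ be the set of tiles in a committee drawn from $\R(E_z,k)$. It is a near-partition for $z$ with probability at least $1-\varepsilon\ge1-\delta$. If two committees satisfy $|W\setminus W'|\le L$, then their sets of tiles are close. So Proposition~\ref{prop:main} yields $z$ and $i$ with
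\[
 d_\R(E_z,E_{z^i})\ge\tau L/2.
\]
These two elections are joined by a sequence of $2s$ swaps, and also by a sequence of $4s$ additions and removals. By the triangle inequality, each sequence has a step with $d_\R\ge\tau L/(8s)=\Omega(\Lambda(n,k))$. An addition read backwards is a removal and vice versa, so this covers all three operations.
\end{proof}

\begin{remark}\label{rem:kss}
The same elections give a lower bound in total variation that does not need Proposition~\ref{prop:main}. Under EJR, the elected tiles contain at least $(1-\delta)N$ true literals and, by~\eqref{eq:waste}, at most $2\delta N$ false ones. So, for some $z$ and $i$, the probability that an elected tile contains $(i,z_i)$ differs by at least $1-3\delta$ between $E_z$ and $E_{z^i}$. Hence one approval moves the output distribution by a constant, however large $n$ is.

Kehne et al.~\cite{kss} give a refined analysis in which the number of changed approvals takes the place of $m$ (Lemma~3.7 in their arXiv version). By the above, the dependence on $m$ cannot be removed in this way. Inequality~(6) in their proof assumes that a candidate's number of underrepresented supporters changes only if the approval of that candidate changes. However, one approval for an elected candidate can change this number for every candidate that the voter approves, and our party candidates have exactly this effect. This issue does not affect their bound in terms of $m$.
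\end{remark}

\subsection{JR: A Linear Bound for One Vote}

The previous proof needs EJR only to reserve seats for the parties. If a voter may change her whole vote, we can do without them.

\begin{theorem}\label{thm:vote}
There are constants $c,\varepsilon,C>0$ such that the following holds for all sufficiently large $k$ and all $n\ge Ck\ln k$. If a randomized rule $\R$ satisfies $(1+\varepsilon)$-JR with probability $1-\varepsilon$, then there are elections $E,E'$ with $n$ voters and $2^{O(n/k)}$ candidates that differ in one vote and satisfy $d_\R(E,E')\ge c\,\Lambda(n,k)$.
\end{theorem}

\begin{proof}
Let $h=\lfloor n/q\rfloor$. Then $h\le k<(1+\varepsilon)(h+1)q/(q-1)\le(1+\delta)h$. The candidates of $E_z$ are the tiles and $k$ candidates whom nobody approves. Each voter $i\in[N]$ approves the tiles that contain $(i,z_i)$, and the other $n-N$ voters approve nobody.

By Lemma~\ref{lem:dense}, a committee that satisfies $(1+\varepsilon)$-JR leaves fewer than $\delta N$ of the first $N$ voters unrepresented. It contains at most $k\le(1+\delta)h$ tiles, so these form a near-partition for $z$. Proposition~\ref{prop:main} gives $z$ and $i$ with $d_\R(E_z,E_{z^i})\ge\tau L/2$, and the two elections differ only in vote $i$.
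\end{proof}

\subsection{JR: A Square-Root Bound for One Approval}

For JR and single approvals, we use a different argument. We introduce families of candidates one approval at a time, and find a small cube of elections on which the rule uses no family more than half of the time.

\begin{theorem}\label{thm:sqrt}
Every resolute rule that satisfies JR has \Op-robustness level $\Omega(\sqrt k)$ for each $\Op\in\{\Add,\Remove,\Swap\}$. The bound is attained on elections with polynomially many voters and exponentially many candidates.
\end{theorem}

\begin{proof}
Let $r$ be a sufficiently large integer constant, let $k$ be large, and put $B=\lceil4k/r\rceil$. The voters are the points of $[B]^r$, so $n=B^r\ge k^3$. In this proof, we set $q=\lceil n/k\rceil$ and $J=rB$. Then $4k\le J\le5k$ and $q\le n/B$. Let $F_1,\dots,F_J$ be the sets of voters obtained by fixing one coordinate to one value. Each has $n/B$ voters, and any two share at most $n/B^2$ voters.

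For every $j\in[J]$ and every $q$-element set $S\subseteq F_j$, there is a \emph{regular} candidate of \emph{type} $j$, whose potential supporters are the voters in $S$. Each type has the same number $D$ of potential approvals, which we order arbitrarily. For $y\in\{0,\dots,D\}^J$, election $E_y$ contains the first $y_j$ potential approvals of each type $j$. Each potential approval also has its own dummy candidate, whom the voter in question approves exactly if that approval is absent. Thus changing a coordinate of $y$ by one is a single swap, or one removal and one addition. Let $\Delta$ be the largest number of members that such a change replaces. It suffices to show that $\Delta=\Omega(\sqrt k)$.

Let $X=X(y)$ be the set of voters who approve no regular member of the committee for $E_y$. Let $p_j(y)$ count the voters who approve some regular member and whose approved regular members all have type $j$. Define
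\[
 e_j(y)=|F_j\cap X|-|X|/B,\qquad g_j(y)=p_j(y)+e_j(y).
\]

\medskip\noindent\emph{The functions $g_j$ change slowly.}\quad
The value $g_j+|X|/B$ counts the voters in $F_j$ who approve no regular member of a type other than $j$. When a coordinate of $y$ changes by one, one vote changes and at most $2\Delta$ candidates enter or leave the committee. A regular candidate has at most $q$ supporters, and at most $n/B^2$ of them lie in $F_j$ unless its type is $j$. So $g_j$ changes by at most
\[
 (2\Delta+1)\Bigl(\frac{n}{B^2}+\frac qB\Bigr)\le\lambda:=\frac{2(2\Delta+1)n}{B^2}.
\]

\medskip\noindent\emph{Consequences of JR.}\quad
We claim that if $y_j=D$ for at least $J/2$ types, then
\begin{equation}\label{eq:jr}
 \sum_j|e_j(y)|\le n/10\qquad\text{and}\qquad\sum_jp_j(y)\ge n/2.
\end{equation}
Suppose that $X\ne\emptyset$, and let $\mu_a$ be the distribution of the $a$-th coordinate of a uniformly random voter from $X$. Let $\nu$ be uniform on $[B]$. By subadditivity of entropy, $\sum_a\mathrm{KL}(\mu_a\|\nu)\le\ln(n/|X|)$. The inequalities of Pinsker and Cauchy--Schwarz give
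\begin{equation}\label{eq:pinsker}
 \sum_j|e_j|=|X|\sum_{a=1}^r\|\mu_a-\nu\|_1\le|X|\sqrt{2r\ln(n/|X|)}.
\end{equation}
If $y_j=D$, then JR implies $|F_j\cap X|<q+k\le2n/k$, because dummies represent at most $k$ voters. Hence
\[
 \sum_j|e_j|\ge\frac J2\Bigl(\frac{|X|}{B}-\frac{2n}{k}\Bigr)\ge\frac{r|X|}{2}-5n.
\]
If $|X|\ge20n/r$, the last two displays give $r/4\le\sqrt{2r\ln r}$, which is false for large $r$. So $|X|<20n/r$. The function $x\sqrt{\ln(1/x)}$ is increasing for small $x$, so~\eqref{eq:pinsker} is at most $(20n/r)\sqrt{2r\ln r}\le n/10$. These bounds also hold if $X=\emptyset$. Finally, the regular members have at most $kq\le n+k$ approvals. So at least $2(n-|X|)-kq\ge n/2$ voters approve exactly one of them. This proves~\eqref{eq:jr}.

\medskip\noindent\emph{Choosing the cube.}\quad
For a real vector $x\in[0,D]^J$, round each coordinate independently to an adjacent integer, preserving its expectation, and call the result $Y$. The function $u_j(x)=\Pr[p_j(Y)>0]$ is continuous and vanishes when $x_j=0$. Moreover, $\sum_ju_j(x)\le k$. By Brouwer's theorem, the map
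\[
 x\mapsto\bigl(\min\{D,\max\{0,\,x_j+\tfrac12-u_j(x)\}\}\bigr)_{j\in[J]}
\]
has a fixed point $x$. There, $u_j(x)>1/2$ would imply $x_j=0$, which is impossible, and $u_j(x)<1/2$ implies $x_j=D$. Thus $u_j(x)\le1/2$ for all $j$, and at most $2k\le J/2$ coordinates of $x$ differ from $D$.

Let $Y$ and $Y'$ be independent roundings of this $x$. Both always satisfy~\eqref{eq:jr}. As $p_j$ is nonnegative and is zero with probability at least $1/2$, we have
\[
 \Ex|p_j(Y)-p_j(Y')|\ge2\,\Ex[p_j(Y)]\Pr[p_j(Y')=0]\ge\Ex\,p_j(Y).
\]
At most $2k$ coordinates of $Y$ are random. By the Efron--Stein inequality, $g_j(Y)$ has variance at most $k\lambda^2/2$, and so $\Ex|g_j(Y)-g_j(Y')|\le\lambda\sqrt k$. Summing over $j$ and using $p_j=g_j-e_j$, we obtain
\[
 \frac n2\le\sum_j\Ex|p_j(Y)-p_j(Y')|\le J\lambda\sqrt k+\frac n5.
\]
Since $J\le5k$ and $B\ge4k/r$, this gives $2\Delta+1\ge0.48\sqrt k/r^2$.
\end{proof}

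\section{Conclusion and Further Work}

We have shown that a linear robustness level is a consequence of EJR itself. When the number of candidates is unrestricted, no choice of a resolute rule and no use of randomization avoids it. Even JR forces resolute rules to have level $\Omega(\sqrt k)$. Since local search that remembers its previous committee makes few changes on average when $n\ge k^2$, memory can provide a kind of stability that randomness cannot.

Several questions remain. For JR and single approvals, we do not know the optimal level of resolute rules, or whether randomized rules can have constant level. Our argument tolerates only a small relaxation of EJR, and larger constant factors may behave differently. Finally, it would be valuable to determine the best possible robustness level of EJR rules in elections with polynomially many candidates.

\end{document}
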